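\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fone}{f_{\rm one}}
\newcommand{\poly}{\mathrm{poly}}

\title{\textbf{Is Partial Observability Scary\\ in States That a Good Policy Never Visits?}}
\author{Claude}
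\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weakly revealing POMDPs can be learned from polynomially many episodes, but the condition constrains every latent state. We ask what happens if only the states visited by one good policy are revealed. The other states may be arbitrarily numerous and indistinguishable from each other.

If the good policy's states are revealed by a single observation, we compete with it using quasi-polynomially many episodes, independently of the number of states. The learner knows neither the emissions nor which states are revealed. The bound becomes polynomial if it does know them, or if none of the policy's states is rare. If the states are revealed by two observations, $2^{\Omega(H)}$ episodes can be necessary, where $H$ is the horizon. Finally, if they are revealed by $m$ observations and the learner is told how to detect them, an intermediate rate appears. With $O$ observations and $A$ actions, $(2OA)^{\cO(\sqrt{mH})}$ episodes suffice, and the exponent $\sqrt{mH}$ cannot be improved.
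\end{abstract}

\section{Introduction}

Learning a partially observable Markov decision process (POMDP) can take exponentially many episodes, because the observations may say nothing until a long action sequence has been guessed \citep{krishnamurthy2016}. Building on \citet{jin2020}, \citet{liu2022} showed that polynomially many episodes suffice for \emph{weakly revealing} POMDPs. Their condition concerns the matrix that maps a latent state to the law of the next $m$ observations. Its columns must be linearly independent, with smallest singular value at least $\alpha$.

A singular value is a property of the whole state space. Two states that look alike make it zero, even if both are failure states that a sensible policy avoids. A robot may have adequate sensors in the corridor where it works and poor ones in a basement that it has no reason to enter. In offline reinforcement learning, global coverage assumptions have been replaced by assumptions about a single policy \citep{rashidinejad2021}. We ask the corresponding question about observability:
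\begin{center}
\textbf{Is it enough that the states visited by one good policy are weakly revealed?}
\end{center}
The difficulty is that the learner does not know this policy. While searching for it, the learner enters the other states without noticing, and may come back from them carrying information that corrupts later measurements.

We call a state \emph{exposed} if its column is far from the span of the other columns. A policy is \emph{revealed} if it visits only exposed states. The goal is to compete with every revealed policy. A learner is \emph{calibrated} if it is given the relevant exposed states, their emissions, and linear statistics that detect them. To our knowledge, no earlier bound for this problem is subexponential in $H$. Table~\ref{tab:results} summarizes our answer.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
 & calibrated & not calibrated\\
\midrule
single-step & polynomial (Proposition~\ref{prop:known}) & quasi-polynomial (Theorem~\ref{thm:main})\\
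 & & polynomial without rare states (Theorem~\ref{thm:reach})\\[3pt]
$m$-step & at most $(2OA)^{\cO(\sqrt{mH})}$ (Theorem~\ref{thm:block}) & at least $2^{\Omega(H)}$ for $m=2$ (Theorem~\ref{thm:exp})\\
 & at least $2^{\Omega(\sqrt{mH})}$ (Theorem~\ref{thm:sqrt}) & \\
\bottomrule
\end{tabular}
\caption{Episodes needed to compete with revealed policies. No upper bound depends on the number of states. The theorems give the ranges of the parameters.}
\label{tab:results}
\end{table}

When imposed on all states, the single-step and two-step conditions both give polynomial sample complexity. When imposed along one policy, they are exponentially far apart. One gap remains: we do not know whether the quasi-polynomial bound can always be made polynomial. Our algorithms are not computationally efficient.

\subsection{Overview of techniques}

\begin{itemize}
\item \textbf{Signed resets.} Weighting an episode by a single-step detector has the same effect on expectations as resetting the system to the detected state. We derive four local identities from this fact. They hold in every experiment, including those that pass through unexposed states. So we can test a model of the exposed part without modelling anything else.

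\item \textbf{Coverage by doubling.} A candidate model that passes the tests is accurate where the data cover it. Proving coverage one step at a time loses a polynomial factor per step. By restarting from a signed reset in the middle of an interval, we lose that factor only when the interval doubles.

\item \textbf{Errors that hide larger errors.} A multi-step detector uses up the future and gives no reset. Probability that has leaked into unexposed states can then return in just the amount needed to conceal a larger leak. Balancing the number of such stages against their length gives $\sqrt{mH}$. An algorithm that learns blocks of steps by brute force meets the same tradeoff.
\end{itemize}

\subsection{Related works}

\paragraph{Revealing POMDPs.} The closest work is \citet{liu2022}, whose model and emission-action matrices we use. Their results were sharpened and extended to predictive state representations by \citet{zhan2023}, \citet{chen2023a} and \citet{liu2023}; see also \citet{uehara2022}. \citet{chen2023b} prove lower bounds and separate the single-step and multi-step conditions in the exponent of the regret. Their definition requires invertibility only on the column space of the transitions, but this still concerns all actions. The conditions in all of these works constrain the system under the policies that the learner might try. \citet{shaw2026} study model recovery beyond state observability, which is a different goal from ours.

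\paragraph{Assumptions about one policy.} Besides single-policy coverage, a close analogue is \citet{weisz2021}. They compete with the policies whose value functions are linear, using a simulator. Like them, we bound the number of optimistic rounds by writing a polynomial identity as a linear condition on a tensor. The scheme of optimistic elimination follows \citet{jiang2017}.

\paragraph{Other ideas that we use.} Inverting a noisy measurement to condition on a latent variable is standard in causal inference \citep{kuroki2014}. Proposition~\ref{prop:known} combines this with the argument of \citet{kearns2002}. Barycentric spanners are due to \citet{awerbuch2008}, and \citet{golowich2022} used them to explore POMDPs layer by layer. Our lower bounds flatten a linear signal on all typical inputs, in the spirit of the misspecification lower bounds of \citet{du2020}.

\section{Preliminaries}

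A POMDP has $S$ states, $A$ actions, $O$ observations and horizon $H$. The first state is drawn from $\mu_1$. At step $h$ the agent sees $o_h\sim\bO_h(\cdot\mid s_h)$, earns $r_h(o_h)\in[0,1]$ and chooses $a_h$. The next state is drawn from $\bT_{h,a_h}(\cdot\mid s_h)$. The functions $r_h$ are known. The number $S$ is finite, but it is unknown and can be arbitrarily large.

A policy maps histories to distributions over actions, and $V^\pi$ is its expected total reward. Every policy is a mixture of deterministic ones.

For $h\le H-m+1$, the $m$-step emission-action matrix of \citet{liu2022} is
\[
[\bM_h]_{(\mathbf a,\mathbf o),s}=\Pr(o_{h:h+m-1}=\mathbf o\mid s_h=s,\ \text{actions }\mathbf a\text{ are played at steps }h,\dots,h+m-2).
\]
For $m=1$ it equals $\bO_h$. Their condition is $\sigma_S(\bM_h)\ge\alpha$ for all $h$.

\paragraph{Notation.} We write $e_i$ for a standard basis vector and $\one$ for the all-ones vector. Matrices carry the Frobenius norm. The parameters $\alpha,\varepsilon,\delta,\eta$ lie in $(0,1]$.

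\section{Revealed Policies}

\subsection{Conditioning on the visited states is not enough}

A first attempt is to require that the columns of the visited states be well conditioned among themselves. The combination lock of \citet{krishnamurthy2016} meets this requirement, since its optimal policy visits one state per step. The visited states must therefore also be distinguishable from the unvisited ones.

\subsection{The revealing condition along one policy}

\begin{definition}
A state $s$ is \emph{$\alpha$-exposed} at step $h$ if column $s$ of $\bM_h$ has Euclidean distance at least $\alpha$ from the span of the other columns. A policy is \emph{$m$-step $\alpha$-revealed} if, with probability one, $s_h$ is $\alpha$-exposed for all $h\le H-m+1$.
\end{definition}

\begin{proposition}\label{prop:detector}
A state $s$ is $\alpha$-exposed if and only if it has a \emph{detector}: a vector $\ell_s$ with $\ell_s^\top\bM_h=e_s^\top$ and $\|\ell_s\|_2\le1/\alpha$. If $\sigma_S(\bM_h)\ge\alpha$, then all states are $\alpha$-exposed. If all states are $\alpha$-exposed, then $\sigma_S(\bM_h)\ge\alpha/\sqrt S$.
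\end{proposition}

So exposure is the weakly revealing condition read one column at a time. The proof is in Appendix~\ref{app:detector}. Exposed columns are linearly independent, so each step has at most $O^mA^{m-1}$ exposed states. When $\alpha$ is small, a single episode may say almost nothing about whether the current state is exposed.

A \emph{calibration} is a collection of sets $G_h$ of $\alpha$-exposed states, $h\le H-m+1$, together with a detector and the emission distribution of each of these states. A calibrated learner receives this information. It must compete with the policies that \emph{stay in $G$}, meaning that $s_h\in G_h$ almost surely for all these $h$.

\section{Main Results}

\subsection{Single-step setting}\label{sec:single}

Here $m=1$. For convenience we add a step $0$ with one state $s_0$. It emits a fixed observation, whose indicator is its detector, and every action leads to $\mu_1$.

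\paragraph{Algorithm description.} The algorithm uses three kinds of objects: experiments, sketches and checks.

\emph{Experiments.} A \emph{roll-in} $\rho$ at step $h$ is a policy for the steps before $h$, together with a weight in $[-1,1]$ computed from those steps. Replacing the weight by $1$ gives the \emph{unweighted} roll-in $\bar\rho$. A \emph{continuation} at step $h$ chooses $a_h,a_{h+1},\dots$ using only observations after step $h$. A \emph{test} $f$ at step $h$ is a continuation together with a payoff in $[-1,1]$ computed from those observations. Tests may use private randomness. Neither a roll-in nor a test at step $h$ looks at $o_h$. Let $\fone$ be a test with payoff $1$.

Running $\rho$ and then $f$ defines the statistics
\begin{gather*}
v(\rho,f)=\E[\text{weight}\cdot\text{payoff}\cdot e_{o_h}],\qquad y(\rho)=v(\rho,\fone),\\
Z(\rho,\rho',f)=v(\rho,f)y(\rho')^\top-v(\rho',f)y(\rho)^\top.
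\end{gather*}
Running $\rho$, playing $a$ at step $h$, and then running a test $f$ at step $h+1$ defines
\[
J_a(\rho,f)=\E[\text{weight}\cdot\text{payoff}\cdot e_{o_h}e_{o_{h+1}}^\top].
\]
We estimate $v$ and $J_a$ by empirical means, and $Z$ by substituting the estimates of $v$.

\emph{Sketches.} A \emph{sketch} $\theta$ is a candidate model of the exposed part. It has disjoint label sets $G_0,\dots,G_H$ of size at most $O$. Each label $s\in G_h$ has an emission distribution $E_s$, a vector $\ell_s\in\R^O$ and a set $\cA_s$ of allowed actions. We require $\|\ell_s\|_2\le1/\alpha$, and $\ell_s^\top E_x=1\{s=x\}$ for $x\in G_h$. For $h<H$ and $a\in\cA_s$, the sketch has a distribution $T(\cdot\mid s,a)$ on $G_{h+1}$. The set $G_0$ is $\{s_0\}$, with its true emission and detector.

A continuation is \emph{admissible from $s$} if it uses only allowed actions when simulated in $\theta$ from $s$. Let $R(s,s')$ be the largest simulated probability of reaching $s'$ among such continuations, or $0$ if there are none. Let $V_\theta$ be the largest simulated value of a policy admissible from $s_0$. We consider only sketches that have such a policy.

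\emph{Checks.} Fix $\nu\in(0,1/2)$. The algorithm stores a set $\cP_h$ of unweighted roll-ins at each step, with estimates $\hat y(\rho)$. The \emph{coverage} of $s\in G_h$ is
\[
c(s)=\max\Big\{\nu,\ \max_{\rho\in\cP_h}\ell_s^\top\hat y(\rho)\Big\}.
\]
The algorithm also stores lists of estimated statistics. A sketch attaches to each list some linear functionals, called \emph{checks}, each with a tolerance. In the table, $s\in G_h$, $a\in\cA_s$, $s'\in G_{h+1}$, and $o$ is any observation.
\begin{center}
\begin{tabular}{llll}
\toprule
list & statistic $z$ & check & tolerance\\
\midrule
domination $(h)$ & $v(\rho,f)$ & $\ell_s^\top z$ & $c(s)$\\
screening $(h)$ & $Z(\rho,\rho',f)$ & $\ell_s^\top z\,\ell_s$ & $\nu c(s)$\\
emission $(h,a)$ & $J_a(\rho,f)$ & $\ell_s^\top z\,\big(e_o-\sum_{x\in G_{h+1}}E_x(o)\ell_x\big)$ & $\nu$\\
transition $(h,a)$ & $J_a(\rho,\fone)$ & $\ell_s^\top z\,\big(\ell_{s'}-T(s'\mid s,a)\one\big)$ & $\nu$\\
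\bottomrule
\end{tabular}
\end{center}
Every check has norm at most $B=2O/\alpha^2$. Put $N=\lceil C_0O^2\log(2B/\nu)\rceil$ for a large absolute constant $C_0$, and $\Lambda=3\sqrt N$. A sketch is \emph{consistent} if each check is at most twice its tolerance, in absolute value, on every entry of its list. A new estimate is \emph{surprising} if some check on it exceeds $\Lambda$ times the tolerance in absolute value.

\emph{The experiments for a sketch.} A \emph{task} consists of a start $s\in G_t$, an end step $t'>t$, a deterministic continuation admissible from $s$, and a payoff that depends on $o_{t+1:t'}$. We use two kinds.
\begin{itemize}
\item The \emph{value task} starts at $s_0$, follows a policy attaining $V_\theta$, and pays $H^{-1}\sum_{h=1}^H r_h(o_h)$.
\item For $s\in G_t$ and $s'\in G_{t'}$ with $t<t'$ and $R(s,s')>0$, the \emph{reach task} follows a continuation attaining $R(s,s')$ and pays $\alpha\ell_{s'}(o_{t'})$.
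\end{itemize}
Fix a task and a step $t\le h<t'$. Suppose that its simulation has $(s_h,a_h)=(x,a)$ with positive probability. For each observation $o$, define a test $f_{x,a,o}$ at step $h+1$ as follows. It draws a simulated history conditioned on $(s_h,a_h)=(x,a)$ and appends $o$. It then carries on with the task in the real environment as though this history had occurred. Let $\cF_h$ contain $\fone$ and all these tests at step $h$, over all tasks.

For $x\in G_h$, let $\rho_x\in\cP_h$ maximize $\ell_x^\top\hat y(\rho)$. The roll-in $\rho_{x,a}$ runs $\rho_x$, takes the weight $\alpha\ell_x(o_h)$ and plays $a$. The roll-in $\rho_{s\to s'}$ runs $\rho_s$, takes the weight $\alpha\ell_s(o_t)$ and follows the reach task until step $t'$. Let $\cR_h$ contain all roll-ins of these three kinds at step $h$.

\begin{algorithm}[h]
\caption{\textsc{Optimistic Sketch Elimination}}\label{alg}
\begin{algorithmic}[1]
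\STATE \textbf{Initialize:} all lists are empty; each $\cP_h$ holds one unweighted roll-in and its estimate
\LOOP
\STATE choose a consistent sketch $\theta$ whose $V_\theta$ is within $\varepsilon/2$ of the supremum (stop if none exists)
\STATE estimate every statistic formed from the roll-ins in $\bigcup_h\cR_h$ and the tests in $\bigcup_h\cF_h$
\STATE if no estimate is surprising for $\theta$, \textbf{return} the policy $\hat\pi$ of the value task
\STATE append one surprising estimate to the list whose check it violates
\STATE for all $h$ and $\rho\in\cR_h$, add $\bar\rho$ to $\cP_h$ and estimate $y(\bar\rho)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Every empirical mean uses enough fresh episodes to have Euclidean error at most $\nu/(10B)$.

\paragraph{Theoretical guarantees.} The first result holds for every POMDP.

\begin{theorem}[Competing with revealed policies]\label{thm:main}
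There is an absolute constant $C$ such that Algorithm~\ref{alg}, with a suitable $\nu$, uses at most
\[
\left(\frac{2OH\log(3/\varepsilon)}{\alpha}\right)^{C\log(2H)}\frac{A^C\log(2/\delta)}{\varepsilon^2}
\]
episodes. With probability at least $1-\delta$, its output satisfies $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every single-step $\alpha$-revealed policy $\pi$.
\end{theorem}

In particular, $\hat\pi$ is $\varepsilon$-optimal whenever some optimal policy is revealed. The factor $\log H$ in the exponent comes only from rarely visited states.

\begin{theorem}[No rare states]\label{thm:reach}
Restrict Algorithm~\ref{alg} to sketches with $R(s_0,x)\ge\eta$ for all labels $x$. With a suitable $\nu$, it uses
\[
\poly\big(O,A,H,\alpha^{-1},\log(2/(\varepsilon\eta\delta))\big)\big/\min\{\varepsilon,\eta\}^2
\]
episodes. With probability at least $1-\delta$, $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every single-step $\alpha$-revealed $\pi$ such that each probability $\Pr^\pi(s_h=s)$ is either $0$ or at least $\eta$.
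\end{theorem}

With a calibration the problem is much easier.

\begin{proposition}\label{prop:known}
Given a single-step calibration $G$, $\poly(O,A,H,\alpha^{-1},\varepsilon^{-1},\log(2/\delta))$ episodes suffice to find $\hat\pi$ such that, with probability at least $1-\delta$, $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every $\pi$ that stays in $G$.
\end{proposition}

\subsection{Multi-step setting}

We say that a family of POMDPs \emph{requires $K$ episodes} if every algorithm using fewer fails, on some member, to return a $1/8$-optimal policy with probability at least $1/2$. Theorem~\ref{thm:main} has no analogue for $m=2$.

\begin{theorem}[Necessity of exponential dependence]\label{thm:exp}
For all large $H$, there is a family with $A=3$, $O=\cO(H)$ and $S=\cO(H^2)$ that requires $2^{\Omega(H)}$ episodes, although each member has a $2$-step $1$-revealed optimal policy.
\end{theorem}

\paragraph{Algorithm description.} Given a calibration, we cut the episode into blocks of length about $\sqrt{mH}$ and learn them in order. We keep the policies that appear to be in $G$ at every block boundary so far. We then pick a few of them whose beliefs span the beliefs of the others, and explore the next block with uniformly random actions. Appendix~\ref{app:block} gives the details.

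\paragraph{Theoretical guarantees.}

\begin{theorem}[Subexponential learning]\label{thm:block}
There is an absolute constant $C$ with the following property. Given an $m$-step calibration $G$,
\[
(2OA)^{C\sqrt{mH}}\,\frac{\log(2/\delta)}{\alpha^2\varepsilon^2}
\]
episodes suffice to find $\hat\pi$ such that, with probability at least $1-\delta$, $V^{\hat\pi}\ge V^\pi-\varepsilon$ for every $\pi$ that stays in $G$.
\end{theorem}

\begin{theorem}[Necessity of the square root]\label{thm:sqrt}
There is an absolute constant $C$ such that the following families exist for all large $H$. In each, all members share a calibration $G$ with $\alpha=1$, and each member has an optimal policy that stays in $G$.
\begin{enumerate}
\item[(a)] For $m=2$, a family with $A=3$ and $S,O=\cO(\sqrt H)$ that requires $2^{\Omega(\sqrt H)}$ episodes. Its members have the same matrices $\bM_h$.
\item[(b)] For $C\log H\le m\le H/C$, a family with $A=3$ and $O=4$ that requires $2^{\Omega(\sqrt{mH})}$ episodes.
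\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:block} up to the constant in the exponent, using a large state space. Part (a) shows that the square root already appears with few states. There the two exponents differ by a factor $\cO(\log H)$.

\section{Proof Overview}

We outline the proof of Theorem~\ref{thm:main}. The full argument is in Appendix~\ref{app:single}.

\subsection{Step 1: the true sketch survives and surprises are few}

Given $s_h$, the observation $o_h$ is independent of the roll-in and of the test. So for a true detector, $\ell_s^\top v(\rho,f)$ is a product of a number that depends on $\rho$ and a number that depends on $f$. Unexposed states at step $h$ contribute nothing. All four checks come from this factorization, so the true sketch is never eliminated. Each surprise doubles a determinant in dimension at most $O^2$, so the algorithm stops quickly.

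\subsection{Step 2: bound the error of the last sketch by its coverage}

The labels of the last sketch need not be real states. We nevertheless define the value of a test from a label $x$ as the ratio $\ell_x^\top v(\rho_x,f)/\ell_x^\top y(\rho_x)$. Since there was no surprise, these ratios satisfy the Bellman equation of the sketch up to $\poly\cdot\nu/c(x)$. Hence the error on a task of length $n$, multiplied by the coverage of its start, is at most $\poly\cdot\nu\Gamma(n)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(n)=\max\left\{\frac{c(s)R(s,s')}{c(s')}:\ s\in G_t,\ s'\in G_{t'},\ 0\le t'-t\le n\right\}.
\end{equation}

\subsection{Step 3: bound the coverage by doubling}

Applied to a reach task, Step 2 gives $c(s)R(s,s')\le\poly\cdot(c(s')+\nu\Gamma(n))$. Here $\Gamma(n)$ appears only in the additive term. Composing two such inequalities therefore gives $\Gamma(2n)\le\poly\cdot\Gamma(n)$, where composing the ratios directly would square $\Gamma(n)$. Thus $\Gamma(H)$ is quasi-polynomial, and we choose $\nu$ accordingly.

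\section{Conclusion}

States that a good policy avoids cost at most a quasi-polynomial factor under single-step revealing. Under multi-step revealing they make learning exponentially hard, and knowing the detectors lowers the exponent from $H$ to $\sqrt{mH}$. We leave open whether the $\log H$ in Theorem~\ref{thm:main} is necessary.

\appendix

\section{Proofs for the Single-Step Setting}\label{app:single}

\subsection{Step 1: the true sketch survives and surprises are few}

\begin{lemma}\label{lem:rounds}
Every list always has fewer than $N$ entries.
\end{lemma}

\begin{proof}
Suppose that a list holds $z_1,\dots,z_n$ with $n<N$, and that $z$ is appended because of a check $w$ with tolerance $\tau$. Regard all of these as vectors in dimension at most $O^2$. Each estimate has norm at most $2$, and $\tau\ge\nu^2$.

Let $\Sigma=(\nu^2/B)^2I+\sum_iz_iz_i^\top$. The current sketch is consistent, so $w^\top\Sigma w\le(4n+1)\tau^2$. By Cauchy--Schwarz,
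\[
z^\top\Sigma^{-1}z\ge\frac{\langle w,z\rangle^2}{w^\top\Sigma w}\ge\frac{9N}{4n+1}\ge1.
\]
Thus appending $z$ at least doubles $\det\Sigma$. Reaching $N$ entries would give $2^N\le(1+4NB^2/\nu^4)^{O^2}$. Since $O\le B$, this is false when $C_0$ is large.
\end{proof}

So there are $\cO(HAN)$ rounds. Each computes $\poly(O,A,H)$ means of random vectors of norm at most $1$. By Hoeffding's inequality and a union bound, a total of
\begin{equation}\label{eq:budget}
\poly\big(O,A,H,\alpha^{-1},\log(1/\nu)\big)\cdot\log(2/\delta)/\nu^2
\end{equation}
episodes makes every mean accurate to $\nu/(10B)$ with probability at least $1-\delta$. We work on this event.

Every check other than screening is then estimated to within $\nu/10$. A screening check is a $2\times2$ determinant with entries of the form $\ell_s^\top v$. Suppose that these entries are bounded by $\lambda c(s)$, where $\lambda\ge1$. Changing each by at most $\nu/10$ changes the determinant by at most
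\begin{equation}\label{eq:det}
\tfrac4{10}\lambda\nu c(s)+\tfrac2{100}\nu^2\le\tfrac12\lambda\nu c(s).
\end{equation}

Fix a revealed policy $\pi$. Its \emph{true sketch} has as labels the states that $\pi$ visits with positive probability. The allowed actions at $s$ are those that $\pi$ plays there with positive probability. Emissions, detectors and transitions are the true ones. All successors of an allowed pair are labels, so this is a sketch, and its value is at least $V^\pi$.

\begin{lemma}\label{lem:truth}
The true sketch is always consistent. Hence the last sketch has $V_\theta\ge V^\pi-\varepsilon/2$.
\end{lemma}

\begin{proof}
For any real state $x$, let $b_\rho(x)=\E[\text{weight}\cdot1\{s_h=x\}]$. Let $F^\star(x,f)\in[-1,1]$ be the expected payoff of $f$ from $s_h=x$. Conditional independence gives $v(\rho,f)=\sum_xb_\rho(x)F^\star(x,f)\bO_h(\cdot\mid x)$, and similarly for $J_a$. For a label $s$ and $a\in\cA_s$, it follows that
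\[
\ell_s^\top v(\rho,f)=b_\rho(s)F^\star(s,f),\qquad
\ell_s^\top J_a(\rho,f)=b_\rho(s)\sum_{x\in G_{h+1}}T(x\mid s,a)F^\star(x,f)E_x^\top.
\]
The first identity makes the screening check vanish on exact statistics. The second, together with $\ell_{s'}^\top E_x=1\{s'=x\}$, does the same for the emission and transition checks.

The first identity also gives $|\ell_s^\top v(\rho,f)|\le\ell_s^\top y(\bar\rho)$. If $\rho$ occurs in a stored statistic, then $\bar\rho\in\cP_h$, so the right side is at most $c(s)+\nu/10$. Adding the estimation errors proves consistency. For screening we use \eqref{eq:det} with $\lambda=2$.
\end{proof}

\subsection{Step 2: bound the error of the last sketch by its coverage}

From now on, all notation refers to the last sketch and the last round. No estimate was surprising. By the error bounds above, including \eqref{eq:det} with $\lambda=\Lambda$, we have
\begin{equation}\label{eq:pass}
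|\text{check}|\le2\Lambda\cdot\text{tolerance}\quad\text{on every exact statistic of this round.}
\end{equation}

Call $x$ \emph{covered} if $c(x)>\nu$. In that case $d(x):=\ell_x^\top y(\rho_x)\ge c(x)/2$. For any test $f$ at the step of $x$, define
\[
F(x,f)=\begin{cases}\ell_x^\top v(\rho_x,f)/d(x)&\text{if $x$ is covered,}\\ \one^\top v(\rho_x,f)&\text{otherwise.}\end{cases}
\]
This is affine under mixtures of tests. If the payoff of $f$ depends only on its private randomness, then $F(x,f)$ is its mean. Also $c(s_0)=1$, and $F(s_0,f)$ is the real expected payoff of $f$.

\begin{lemma}\label{lem:screen}
For $x\in G_h$, $\rho\in\cR_h$ and $f\in\cF_h$,
\[
|F(x,f)|\le4\Lambda\qquad\text{and}\qquad\big|\ell_x^\top v(\rho,f)-\ell_x^\top y(\rho)\,F(x,f)\big|\le4\Lambda\nu.
\]
\end{lemma}

\begin{proof}
Let $x$ be covered. The first bound is \eqref{eq:pass} for domination, divided by $d(x)$. The second is \eqref{eq:pass} for screening on $Z(\rho,\rho_x,f)$, divided by $d(x)$. If $x$ is not covered, then $|F(x,f)|\le1$, and domination bounds each term of the difference by $2\Lambda\nu$.
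\end{proof}

For $s\in G_t$ and $t'>t$, put
\[
\gamma(s,t')=\max_{t\le h<t'}\ \max_{x\in G_h}\frac{c(s)R(s,x)}{c(x)},\qquad D=\frac{28HO^2\Lambda^2}{\alpha^2}.
\]

\begin{lemma}\label{lem:sim}
Consider a task from $s\in G_t$ to step $t'$. Let $f_s$ be the task viewed as a test at step $t$, and let $P$ be its expected payoff in the sketch. Then
\[
c(s)\,|F(s,f_s)-P|\le\alpha D\nu\,\gamma(s,t').
\]
\end{lemma}

\begin{proof}
Let $q(x)$ and $q(x,a)$ be the visiting probabilities in the simulation of the task. Take $x\in G_h$ with $t\le h<t'$ and $q(x,a)>0$, so that $a\in\cA_x$. Let $f_{x,a}$ be the test at step $h$ that plays $a$, sees $o=o_{h+1}$ and runs $f_{x,a,o}$. We first show that
\begin{equation}\label{eq:bellman}
\Big|F(x,f_{x,a})-\sum_{x',o}T(x'\mid x,a)E_{x'}(o)F(x',f_{x,a,o})\Big|\le\frac{28O\Lambda^2\nu}{\alpha\,c(x)}.
\end{equation}
If $x$ is not covered, the left side is at most $1+4\Lambda$ and $c(x)=\nu$, so this holds.

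Let $x$ be covered. Write $J^o=J_a(\rho_x,f_{x,a,o})$, and let $\pm b$ denote a term of absolute value at most $b$. By definition, $d(x)F(x,f_{x,a})=\sum_o\ell_x^\top J^oe_o$. The emission check gives
\[
\ell_x^\top J^oe_o=\sum_{x'}E_{x'}(o)\,\ell_x^\top J^o\ell_{x'}\pm2\Lambda\nu.
\]
For every test $f$ at step $h+1$ we have $v(\rho_{x,a},f)=\alpha J_a(\rho_x,f)^\top\ell_x$. So Lemma~\ref{lem:screen}, followed by the transition check, gives
\begin{align*}
\ell_x^\top J^o\ell_{x'}&=\ell_x^\top J_a(\rho_x,\fone)\ell_{x'}\cdot F(x',f_{x,a,o})\pm4\Lambda\nu/\alpha\\
&=d(x)T(x'\mid x,a)F(x',f_{x,a,o})\pm(8\Lambda^2\nu+4\Lambda\nu/\alpha).
\end{align*}
Since $\sum_{x',o}E_{x'}(o)\le O$, the errors sum to at most $14O\Lambda^2\nu/\alpha$. Dividing by $d(x)\ge c(x)/2$ proves \eqref{eq:bellman}.

For $x\in G_h$ with $t\le h\le t'$ and $q(x)>0$, define a test $f_x$ at step $h$. It draws a simulated history, up to and including the observation at step $h$, conditioned on $s_h=x$. It then carries on with the task. For $h<t'$ and $x'\in G_{h+1}$, the following identities hold between mixtures of tests:
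\[
q(x)f_x=\sum_aq(x,a)f_{x,a},\qquad q(x')f_{x'}=\sum_{x,a,o}q(x,a)T(x'\mid x,a)E_{x'}(o)f_{x,a,o}.
\]
Put $U_h=\sum_{x\in G_h}q(x)F(x,f_x)$. Averaging \eqref{eq:bellman} gives
\[
|U_h-U_{h+1}|\le\frac{28O\Lambda^2\nu}{\alpha}\sum_{x\in G_h}\frac{q(x)}{c(x)}.
\]
We have $U_t=F(s,f_s)$. At step $t'$ the payoff depends only on the simulated history, so $U_{t'}=P$. Now sum over $h$, multiply by $c(s)$, and use $q(x)\le R(s,x)$.
\end{proof}

For the value task, the lemma gives
\begin{equation}\label{eq:value}
|V^{\hat\pi}-V_\theta|\le HD\nu\,\gamma(s_0,H).
\end{equation}

\subsection{Step 3: bound the coverage by doubling}

\begin{lemma}\label{lem:segment}
For $s\in G_t$ and $s'\in G_{t'}$ with $t<t'$,
\[
c(s)R(s,s')\le D\big(c(s')+\nu\gamma(s,t')\big).
\]
\end{lemma}

\begin{proof}
If $R(s,s')=0$ or $s$ is not covered, the left side is at most $\nu\le c(s')$. Otherwise consider the reach task, for which $P=\alpha R(s,s')$. By the definition of $\rho_{s\to s'}$ and the domination check at $s'$,
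\[
d(s)F(s,f_s)=\ell_{s'}^\top y(\rho_{s\to s'})\le2\Lambda c(s').
\]
Lemma~\ref{lem:sim} now gives $\alpha c(s)R(s,s')\le4\Lambda c(s')+\alpha D\nu\gamma(s,t')$. Finally, $4\Lambda/\alpha\le D$.
\end{proof}

\begin{lemma}\label{lem:double}
Let $\Gamma$ be as in \eqref{eq:Gamma}, and let $W=3OD^2$. Then $\Gamma(1)\le W$, and $\Gamma(2n)\le W\Gamma(n)$ for $n\ge1$.
\end{lemma}

\begin{proof}
The function $\Gamma$ is nondecreasing and $\Gamma(0)=1$. Lemma~\ref{lem:segment} gives $\Gamma(1)\le2D$.

Let $s\in G_t$ and $s''\in G_{t''}$ with $n<t''-t\le2n$. Condition an admissible continuation on the simulated history and the label $s'$ at step $t+n$. What remains is admissible from $s'$. Hence $R(s,s'')\le\sum_{s'\in G_{t+n}}R(s,s')R(s',s'')$. Two applications of Lemma~\ref{lem:segment} give
\begin{align*}
c(s)R(s,s'')&\le D\sum_{s'}\big(c(s')R(s',s'')+\nu\Gamma(n)\big)\\
&\le OD\big(Dc(s'')+D\nu\Gamma(n)+\nu\Gamma(n)\big)\le W\Gamma(n)c(s'').
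\end{align*}
The last step uses $\nu\le c(s'')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\gamma(s_0,H)\le\Gamma(H)\le W^{\log_2H+2}$ and $HD\le W$. So \eqref{eq:value} is at most $\nu W^{3\log_2(2H)}$.

Let $X=2OH\log(3/\varepsilon)/\alpha\ge2$, and set $\nu=\varepsilon X^{-C_1\log_2(2H)}$. Then $\log(2B/\nu)=\cO(C_1X^2)$, and
\[
W=\cO\big((OH/\alpha)^9\log^2(2B/\nu)\big)=\cO(C_1^2X^{13}).
\]
For a large absolute constant $C_1$, this gives $2W^3\le X^{C_1}$. Hence \eqref{eq:value} is at most $\varepsilon/2$. Lemma~\ref{lem:truth} gives the guarantee, and \eqref{eq:budget} gives the number of episodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reach}]
The true sketch of $\pi$ belongs to the restricted class. Choose $\nu$ so that $4HD^2\nu\le\min\{\varepsilon,\eta\}$. Since $D$ depends on $\nu$ only logarithmically, this is possible with \eqref{eq:budget} of the stated size.

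We show by induction that $R(s_0,x)\le2Dc(x)$ for all labels $x$. This holds at step $0$. Suppose that it holds before the step of $x$. Then Lemma~\ref{lem:segment} gives
\[
R(s_0,x)\le Dc(x)+2D^2\nu\le Dc(x)+R(s_0,x)/2,
\]
as required. Thus $\gamma(s_0,H)\le2D$, and \eqref{eq:value} is at most $\varepsilon/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}

Let $\zeta=\varepsilon/(5H^3O)$. Maintain a set $\cK$ of calibrated states, initially $\{s_0\}$. For each $s\in\cK$ keep a policy that reaches $s$ with probability at least $\zeta$. Run this policy until the step $h$ of $s$ and then play $a$. For $s'\in G_{h+1}$,
\[
\bT_{h,a}(s'\mid s)=\E[\ell_s(o_h)\ell_{s'}(o_{h+1})]\big/\E[\ell_s(o_h)].
\]
The denominator is at least $\zeta$. So polynomially many episodes estimate this distribution to $\ell_1$ error $\zeta$, with the states outside $G_{h+1}$ merged into one.

Consider the true POMDP stopped on entering a state outside $\cK$, and the estimate of it built from these distributions. Under any policy their laws differ by at most $H\zeta$ in $\ell_1$. If some policy stops at $s\in G\setminus\cK$ with estimated probability at least $(H+1)\zeta$, then it really reaches $s$ with probability at least $\zeta$. In that case add $s$ to $\cK$. This happens at most $HO$ times.

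Afterwards, every policy stops in $G\setminus\cK$ with true probability at most $3H^2O\zeta$. So stopping lowers the value of a policy that stays in $G$ by at most $3H^3O\zeta$. Stopping never raises a value. An optimal policy of the estimated model therefore loses at most $3H^3O\zeta+2H^2\zeta\le\varepsilon$. \qed

\section{Proofs for the Multi-Step Setting}\label{app:block}

We prove Theorem~\ref{thm:block} using two standard facts.
\begin{itemize}
\item Every compact subset of $\R^k$ contains a \emph{barycentric spanner}: a basis of its span in which all its elements have coordinates in $[-1,1]$ \citep{awerbuch2008}.
\item For every seminorm $\Phi$ on $\R^k$, there are at most $k$ linear functionals $g_i$ with $|g_i|\le\Phi\le\sum_i|g_i|$ (Auerbach's lemma).
\end{itemize}

\paragraph{Notation.} It suffices to compete with a deterministic policy $\pi^\circ$ that stays in $G$. Put $k=(OA)^m\ge|G_h|$, $L=\lceil\sqrt{mH}\rceil$ and $J=\lfloor(H-m)/L\rfloor+1$. The checkpoints are $h_j=1+jL$ for $0\le j<J$, and $h_J=H+1$. At $h_J$ we place one dummy state, regarded as calibrated, with the constant detector $1$. Each block between checkpoints has length at most $L+m$.

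Let $w$ be the sequence of observations and actions in block $j$. Define the $G_{h_{j+1}}\times G_{h_j}$ matrix $K_j(w)$ as follows. Its entry $(s',s)$ is the probability of seeing the observations of $w$ and ending in $s'$, when the actions of $w$ are played from $s$. For a vector-valued function $Y$ of $w$, let
\[
\|Y\|_*=\max_\pi\sum_w\pi(w)\|Y(w)\|_1.
\]
Here $\pi$ ranges over policies for the block, and $\pi(w)$ is the product of its action probabilities. Then $\|K_jx\|_*\le\|x\|_1$.

For a history $\tau$ before step $h_j$, let $p_j^\pi(\tau)\in\R^{G_{h_j}}$ be the following vector. Its entry $s$ is the probability of seeing $\tau$, being in $G$ at all earlier checkpoints, and having $s_{h_j}=s$. Thus
\[
p_{j+1}^\pi(\tau,w)=\pi(w\mid\tau)K_j(w)p_j^\pi(\tau).
\]
Estimates $\hat p_0$ and $\hat K_j$ define $\hat p_j^\pi$ by the same recursion. Let $\xi_j=(5k^2)^{j-J}\varepsilon/(6H)$.

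\paragraph{The algorithm.} Estimate $p_0$ to $\ell_1$ error $\xi_0$, and let $\Pi_{-1}$ be the set of deterministic policies. For $j=0,\dots,J$, define
\[
\Pi_j=\Big\{\pi\in\Pi_{j-1}:\ \sum_\tau\one^\top\hat p_j^\pi(\tau)\ge1-\xi_j\Big\}.
\]
If $j<J$, take a barycentric spanner $u_1,u_2,\dots$ of
\[
\mathcal Z_j=\Big\{\sum_\tau\phi(\tau)\hat p_j^\pi(\tau):\ \pi\in\Pi_j,\ |\phi|\le1\Big\},
\]
where $u_i$ arises from $(\pi_i,\phi_i)$. Define
\[
Y_i(w)_{s'}=\E\big[\phi_i(\tau)\,1\{\text{the observations of $w$ occur},\ s_{h_{j+1}}=s'\}\big],
\]
where $\pi_i$ is run before the block and the actions of $w$ are played inside it. Compute estimates with $\|\hat Y_i-Y_i\|_*\le\xi_0$, and choose a linear map $\hat K_j$ with $\hat K_ju_i=\hat Y_i$. At the end, return the policy in $\Pi_J$ with the largest value under $\hat p_J$.

\paragraph{Number of episodes.} To estimate $Y_i$, play uniformly from step $h_j$ on. Importance weighting and the detector at $h_{j+1}$ give an unbiased estimate of each entry, bounded by $A^{L+2m}/\alpha$. Entrywise accuracy $\xi_0/(k(OA)^{L+m})$ suffices. The vector $p_0$ is estimated in the same way. Both $L+m$ and $mJ$ are $\cO(\sqrt{mH})$, so Hoeffding's inequality gives the stated bound.

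\paragraph{Correctness.} We prove by induction that
\begin{equation}\label{eq:inv}
\sum_\tau\|\hat p_j^\pi(\tau)-p_j^\pi(\tau)\|_1\le\xi_j\qquad\text{for all }\pi\in\Pi_{j-1}.
\end{equation}
This holds for $j=0$. Suppose that it holds up to $j$. Then $\pi^\circ\in\Pi_j$. Also, a policy in $\Pi_j$ is outside $G$ at one of $h_0,\dots,h_j$ with probability at most $2\xi_j$.

The episodes in which this happens contribute at most $2\xi_j$ to $\|Y_i\|_*$. The other episodes contribute exactly $K_j\sum_\tau\phi_i(\tau)p_j^{\pi_i}(\tau)$, which is within $\xi_j$ of $K_ju_i$. So the seminorm $\Phi(x)=\|(\hat K_j-K_j)x\|_*$ satisfies $\Phi(u_i)\le4\xi_j$. Hence $\Phi\le4k\xi_j$ on $\mathcal Z_j$.

For $\pi\in\Pi_j$, Auerbach's lemma gives
\[
\sum_\tau\Phi(\hat p_j^\pi(\tau))\le\sum_ig_i\Big(\sum_\tau\mathrm{sign}\big(g_i(\hat p_j^\pi(\tau))\big)\,\hat p_j^\pi(\tau)\Big)\le4k^2\xi_j.
\]
Write $\hat K_j\hat p-K_jp=(\hat K_j-K_j)\hat p+K_j(\hat p-p)$. The error at the next checkpoint is then at most $(4k^2+1)\xi_j\le\xi_{j+1}$. This proves \eqref{eq:inv}.

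For $\pi\in\Pi_J$, it follows that $\hat p_J^\pi$ is within $3\xi_J$ in $\ell_1$ of the true law of the trajectory. The returned policy therefore loses at most $6H\xi_J=\varepsilon$ against $\pi^\circ$. \qed

\section{Proofs for Lower Bounds}

\subsection{A common construction}

Start with a controlled chain with actions $0$ and $1$. Its states emit \textsf{blank}, except that some of them emit \textsf{win} at step $H$. The observation \textsf{win} pays $1$, and there is no other reward.

Give each state a \emph{name}, and add an action \textsf{probe}. This action leads to auxiliary states that display the name over the next $m-1$ steps, using new symbols, and emit \textsf{blank} afterwards. Actions have no effect in auxiliary states.

Suppose that no other state has the name of $s$. Take a row of $\bM_h$ whose first action is \textsf{probe} and whose observations are \textsf{blank} followed by this name. That row equals $e_s^\top$, so $s$ is $1$-exposed.

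Nothing is observed before the first probe or the last step. An episode is therefore a \emph{query} $u$: a binary word that either ends in a probe or fills the episode. Its \emph{outcome} is a name or a reward. A policy is a distribution over queries.

\begin{lemma}\label{lem:hide}
Let $\theta$ be uniform in a family of such POMDPs, each with optimal value $1$, and let $p\le1/16$. Suppose that each query $u$ has a law $Q_u$ on outcomes, with mean reward at most $3/4$, such that the following holds. With probability at least $1-p$ over $\theta$, the outcome law of $u$ is within total variation $p$ of $Q_u$. Then an algorithm using $K$ episodes returns a $1/8$-optimal policy with probability at most $(2K+3)p$.
\end{lemma}

\begin{proof}
Call $u$ \emph{typical} for $\theta$ if the two laws are within $p$. Run the algorithm against the laws $Q_u$. Its queries and output are then independent of $\theta$, so one of its queries is atypical with probability at most $Kp$. Coupling the outcomes one at a time, this run agrees with the real run except with probability $2Kp$.

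A typical query has real value at most $13/16$. So a policy of value at least $7/8$ puts mass at least $1/3$ on atypical queries. For a policy independent of $\theta$, Markov's inequality bounds the probability of this by $3p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}

Let $n$ be the largest multiple of $4$ below $H$, and let $\theta\in\{0,1\}^n$. The chain starts in $(i,\ast)$, with $i$ uniform in $[n]$. At step $i$ it records the action $u_i$:
\begin{itemize}
\item If $u_i=\theta_i$, it moves to $(i,\theta_i)$ and stays there.
\item Otherwise it moves to $(i,1-\theta_i,0)$. The last coordinate then counts the later steps $t\le n$ with $u_t\ne\theta_t$.
\end{itemize}
The name of a state consists of its first two coordinates and is displayed as one symbol. Every state wins, except those with a counter below $n/4$.

Playing $\theta$ has value $1$ and visits only states with unique names. The outcome law of a probe does not depend on $\theta$.

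Now take a full word with $k\ge n/4$ mismatches. The mismatched indices end with counters $k-1,\dots,0$. Exactly $n/4$ of them lose, so the word has value exactly $3/4$. For a fixed word, Hoeffding's inequality gives $\Pr_\theta(k<n/4)\le e^{-n/8}$. Lemma~\ref{lem:hide} applies with $p=e^{-n/8}$. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\paragraph{Parameters.} Fix integers $n,J$ with $J(n+2)\le H-m$, vectors $c_1,\dots,c_k\in\mathbb F_2^n$, and $\beta\in(0,1/4]$. Put
\[
g=\frac12+\frac1{4\beta},\qquad d_j=\frac{g^{j-J}}4,\qquad\lambda_j=\frac{d_{j-1}}{2\beta(1-d_{j-1})}.
\]
For $j\le J$ we have $d_{j-1}\le\beta\le1/4$, so $\lambda_j\le2/3$. Let $\psi(x)$ be $g-x/(2\beta)$, clipped to $[0,1]$. No clipping occurs when $|x-1/2|\le\beta$.

The secret is $\theta=(\theta^1,\dots,\theta^J)\in(\mathbb F_2^n)^J$. For $u\in\mathbb F_2^n$, let $x_j(u)$ be the fraction of $i\in[k]$ with $\langle c_i,u\rangle\ne\langle c_i,\theta^j\rangle$.

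\paragraph{The chain.} There is a \emph{hub} state, and there are \emph{storage} states $(i,b)\in[k]\times\mathbb F_2$. Each of these has its own name. They form the calibration, which does not depend on $\theta$. There are also \emph{dark} states, which share one name.

The chain starts at the hub and runs through $J$ stages of $n+2$ steps. Stage $j$ has three parts.
\begin{enumerate}
\item The hub moves to $(i,0)$, with $i$ uniform.
\item The agent enters $u\in\mathbb F_2^n$ over $n$ steps. A storage state accumulates $b=\langle c_i,u\rangle$. A dark state stays dark and remembers enough to compute $x_j(u)$.
\item A storage state with $b\ne\langle c_i,\theta^j\rangle$ becomes dark with probability $\lambda_j$. A dark state stays dark with probability $\psi(x_j(u))$. In all other cases the chain moves to the hub.
\end{enumerate}
After the last stage the state is frozen, and only the hub wins. Entering $\theta^j$ in every stage stays in $G$ and has value $1$.

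\paragraph{Each leak conceals the next.} Fix a query. Let $D_j$ be the probability of being dark after stage $j$, and write $x_j$ for $x_j(u)$ in that stage. Then $D_0=0$ and
\[
D_j=(1-D_{j-1})\lambda_jx_j+D_{j-1}\psi(x_j).
\]
Suppose that $|x_j-1/2|\le\beta$ in every completed stage. At $D_{j-1}=d_{j-1}$, the right side equals
\[
d_{j-1}\frac{x_j}{2\beta}+d_{j-1}\Big(g-\frac{x_j}{2\beta}\Big)=d_j.
\]
Its slope in $D_{j-1}$ is $\psi(x_j)-\lambda_jx_j\in[-1,1]$. Hence $|D_j-d_j|\le d_0$ in every completed stage.

Conditioned on not being dark, the law of the name depends only on the query. Let $Q_u$ be the outcome law obtained by replacing $D_j$ with $d_j$. It does not depend on $\theta$, it is within $d_0$ of the real law, and its mean reward is at most $1-d_J=3/4$. So Lemma~\ref{lem:hide} applies with
\[
p=\max\Big\{g^{-J}/4,\ J\cdot\Pr\nolimits_{\theta}\big(|x_1(u)-1/2|>\beta\big)\Big\}.
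\]
The last probability is the same for every $u$.

\paragraph{Part (a).} Take $n=k=J=\lfloor\sqrt H\rfloor-2$, $c_i=e_i$ and $\beta=1/4$, so that $g=3/2$. A dark state only has to count mismatches, and each name is one symbol. Thus $S,O=\cO(\sqrt H)$. Hoeffding's inequality gives
\[
p\le\max\{(2/3)^J,\ 2Je^{-n/8}\}=2^{-\Omega(\sqrt H)}.
\]
Every transition that depends on $\theta$ has \textsf{blank} on both sides. So the two-step matrices $\bM_h$ do not depend on $\theta$.

\paragraph{Part (b).} Take $n=\lfloor\sqrt{mH}\rfloor$, $J=\lfloor(H-m)/(n+2)\rfloor$, $k=2^{m-3}$ and $\beta=\sqrt{n/k}$. For large $C$ we have $J=\Omega(\sqrt{H/m})$ and $\beta\le2^{-m/4}/4$. Hence $g\ge2^{m/4}$. The $2k+2$ names fit into $m-1$ bits, so $O=4$. Dark states remember all of $u$.

Draw the $c_i$ independently and uniformly. For a fixed nonzero $z$, the fraction of $i$ with $\langle c_i,z\rangle=1$ is farther than $\beta$ from $1/2$ with probability at most $2e^{-2n}$. By a union bound, some choice of the $c_i$ avoids this for all nonzero $z$. With that choice, $|x_1(u)-1/2|>\beta$ only if $u=\theta^1$. Therefore
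\[
p\le\max\{2^{-mJ/4},\ J2^{-n}\}=2^{-\Omega(\sqrt{mH})},
\]
and Lemma~\ref{lem:hide} completes the proof. \qed

\section{Proof for the Revealing Condition}\label{app:detector}

\begin{proof}[Proof of Proposition~\ref{prop:detector}]
Let $z$ be the component of column $s$ orthogonal to the other columns. Any solution of $\ell^\top\bM_h=e_s^\top$ has $\ell^\top z=1$, so $\|\ell\|_2\ge1/\|z\|_2$. If $z\ne0$, then $z/\|z\|_2^2$ is a solution that attains this bound. This proves the first claim.

If $\sigma_S(\bM_h)\ge\alpha$, the rows of the pseudoinverse of $\bM_h$ are detectors. Conversely, stacking $S$ detectors gives a left inverse of Frobenius norm at most $\sqrt S/\alpha$.
\end{proof}

\end{document}
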